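# The Order of the Minimax MISE over Sobolev Balls for Every Design and Every Weight

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider fixed design regression with independent normal errors of known variances, under a weighted mean integrated squared error (MISE). For a Sobolev ball with exponent $1<p<\infty$ that embeds in the bounded continuous functions, we show that the minimax MISE equals the value of an infinite linear program, up to a factor depending on $p$ alone. The design, the variances, the finite weight measure, the dimension and the sample size are arbitrary. The range $p<2$, where linear smoothers are suboptimal, is included. The program asks for the largest random function in the ball whose standardized values at the design points are subgaussian. Its dual is a trade-off between a bias and a variance, and leads to a convex minimization estimator that attains the bound. For a finite nested family of balls we also determine, up to such a factor, which risks one estimator can attain simultaneously. The results extend to every norm with unconditional martingale differences. For an arbitrary norm the risk formula holds within a factor of order $\log n$, and an example shows that no universal constant will do.

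*Key words and phrases.* Adaptation, covariate shift, decoupling, minimax risk, modulus of continuity, nonparametric regression, variable bandwidth.

## 1. Introduction

How well a regression curve can be recovered depends on where the observations lie, how noisy they are, how strongly the curve bends and where accuracy is wanted. Fan and Gijbels (1992) put all four into one expression. They showed that the weighted MISE of the local linear smoother with the best variable bandwidth is asymptotically a constant multiple of

$$n^{-4/5}\int |m''(x)|^{2/5}\left[\frac{\sigma^2(x)}{f_X(x)}\right]^{4/5}W(x)\,dx. \tag{1.1}$$

Here $m$ is the regression function, $f_X$ the design density, $\sigma^2$ the conditional variance and $W$ the weight.

Formula (1.1) comes from minimizing a squared bias plus a variance. It concerns one family of estimators, and it requires a regular design density that stays away from zero on the support of the weight. Behind it lies a broader question. If the curvature may be spread unevenly, in an unknown way, what is the best MISE for the design and the weight at hand? Is it still given by a trade-off between bias and variance?

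To make this precise, let $X_1,\dots,X_n$ be arbitrary points of a Borel set $\mathcal X\subset\mathbb R^d$. If they are random, we condition on them. We observe

$$Y_j=m(X_j)+\sigma_j\varepsilon_j,\qquad j=1,\dots,n, \tag{1.2}$$

where the $\sigma_j>0$ are known and the $\varepsilon_j$ are independent standard normal variables. For a finite measure $W$ on $\mathcal X$, write $\|f\|_W^2=\int f^2\,dW$. The minimax MISE over a class $\mathcal F$ is

$$R=\inf_{\hat m}\sup_{m\in\mathcal F}E\|\hat m-m\|_W^2 .$$

Our main example is the Sobolev ball

$$\mathcal F=\Big\{m:\ \sum_{|\alpha|\le s}\int_{\mathcal X}|\partial^\alpha m|^p\le L^p\Big\}. \tag{1.3}$$

When $p<2$, the curvature can concentrate so strongly that no linear smoother attains the minimax rate [Nemirovskii (1985)]. The amount of smoothing then has to be chosen locally, from the responses. For regular designs this is achieved by wavelet shrinkage [Donoho and Johnstone (1998)] and by data-driven variable bandwidths [Lepski, Mammen and Spokoiny (1997)]. Irregular designs of particular types are treated by Kerkyacharian and Picard (2004) and Antoniadis, Pensky and Sapatinas (2014). A weight that differs from the design distribution is now called a covariate shift. For rates over Hölder classes, under regularity conditions on the two measures, see Schmidt-Hieber and Zamolodtchikov (2024), Wang, Deb and Mukherjee (2025) and Zamolodtchikov (2026).

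The published results known to us that give $R$ up to a constant for every design cover three situations.

- If $W$ is a point mass, $R$ is determined by a modulus of continuity [Donoho and Liu (1991), Donoho (1994)].
- If $W$ is proportional to $\sum_j\sigma_j^{-2}\delta_{X_j}$, the loss is the information distance and $R$ is determined by local metric entropy [Birgé (1983), Neykov (2023)].
- If $\mathcal F$ is an ellipsoid or a body of similar type, linear estimators suffice [Donoho, Liu and MacGibbon (1990), Pathak, Wainwright and Xiao (2024)].

Closest to our work are the papers of Juditsky and Nemirovski (2018, 2020). They allow a general design and a general loss, and prove optimality up to logarithmic factors for a family of sets containing the $\ell_p$ balls with $p\ge2$. Their polyhedral estimate is a predecessor of our estimator. For $p<2$, they establish its near-optimality in diagonal models.

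We determine the order of $R$ for every design, every weight and every $1<p<\infty$, with no logarithmic gap. The answer is a modulus of continuity in which the usual single function is replaced by a random one, whose values at the design points fluctuate no more than the noise. By duality, it is also the minimum of a bias term plus a variance term. The minimum is now taken over convex functions of the residuals rather than over bandwidths. The constants involve $p$ only. In particular, they are unaffected by the dimension, by the boundary and by gaps or clusters in the design.

The difficult half is the lower bound. The extremal random function need not be a good prior, because its fine details may reveal its coarse features. We split it into martingale increments of controlled entropy and make these conditionally independent. The geometry of $L^p$ keeps the resulting function near the ball, and an information inequality shows that the data then reveal little of it.

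Section 2 states the formula and describes the estimator. Unknown smoothness is the subject of Section 3. Section 4 deals with general norms, including $p=1$ and $p=\infty$. Some comments follow in Section 5, and the proofs are collected in Section 6.

## 2. The minimax MISE and the optimal criterion

Throughout, $\mathcal F$ is the unit ball of a normed linear space of Borel functions on $\mathcal X$, with norm $\|\cdot\|$. We write $|\cdot|$ for the Euclidean norm and put

$$Af=\big(f(X_j)/\sigma_j\big)_{j\le n},\qquad Z=(Y_j/\sigma_j)_{j\le n}=Am+\varepsilon .$$

Our standing assumption is

$$\sup_{f\in\mathcal F}\big(|Af|+\|f\|_W\big)<\infty. \tag{2.1}$$

For (1.3) this holds if $sp>d$ and $\mathcal X$ is $\mathbb R^d$ or the closure of a bounded Lipschitz domain. The letters $c$ and $C$, with or without subscripts, denote positive absolute constants.

A random vector $U$ in a Hilbert space is *$\tau$-subgaussian* if $E\exp\langle v,U\rangle\le\exp(\tau|v|^2/2)$ for all $v$. We call a random function $F$ *concealed* if it takes finitely many values, all in $\mathcal F$, and $AF$ is 1-subgaussian. Define

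$$\Gamma=\sup\{E\|F\|_W^2:\ F\text{ is concealed}\}. \tag{2.2}$$

Both the objective and the constraints are linear in the law of $F$.

The geometry of the norm enters through one number. Let $\kappa\in[1,\infty]$ be the least constant such that

$$E\Big\|\sum_j e_jD_j\Big\|\le\kappa \tag{2.3}$$

for all signs $e_j=\pm1$ and all finite martingale difference sequences $(D_j)$, on finite probability spaces, with $\sum_jD_j\in\mathcal F$. This number does not depend on the radius of the ball. It is finite for every norm with unconditional martingale differences (UMD).

Put $p^*=\max\{p,p/(p-1)\}$. By Burkholder (1984, 1988), changing the signs of real or Hilbert space valued martingale differences multiplies the $L^p$ norm of their sum by at most $p^*-1$. Applying this to each $\partial^\alpha D_j(x)$ and integrating over $x$ gives $\kappa\le p^*-1$ for (1.3). The same bound holds for weighted or anisotropic Sobolev norms of this form. For Besov norms with $1<p,q<\infty$, defined by wavelet coefficients, $\kappa$ is bounded in terms of $p$ and $q$ [Hytönen, van Neerven, Veraar and Weis (2016), Chapter 4].

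**THEOREM 1.** *In the model (1.2), under (2.1),*

$$c\,\kappa^{-2}\,\Gamma\le R\le4\Gamma .$$

*In particular, for the Sobolev ball (1.3) with $1<p<\infty$, we have $c(p^*-1)^{-2}\Gamma\le R\le4\Gamma$.*

REMARK 1. The classical modulus of continuity is

$$\omega(t)=\sup\{\|f\|_W:\ f\in\mathcal F,\ |Af|\le t\}. \tag{2.4}$$

Taking $F=\pm f$ with a random sign shows that $\Gamma\ge\omega^2(1)$. If $W$ is the unit mass at $x$, equality holds. Indeed, the Hahn–Banach theorem gives $f(x)=b(f)+\langle l,Af\rangle$ for a linear functional $b$ and a vector $l$ with $\|b\|+|l|\le\omega(1)$. Hence $EF^2(x)\le\omega^2(1)$ for every concealed $F$. Thus (2.2) extends the modulus of Donoho and Liu to integrated loss.

REMARK 2. For (1.3), let $\psi_1,\dots,\psi_N$ have disjoint supports, with $|A\psi_k|\le1$ and $\sum\|\psi_k\|^p\le1$. With independent signs, $F=\sum\pm\psi_k$ is concealed. Informally, under a regular design a bump of width $h$ and curvature $m''$ has $|A\psi|^2\approx nh^5f_X(m'')^2/\sigma^2$. Equating this to 1 gives the order of the optimal variable bandwidth of Fan and Gijbels, and $E\|F\|_W^2$ becomes (1.1). A bump that is present only with a small probability $\pi$ may have $|A\psi|^2$ of order $\log(1/\pi)$. In this way (2.2) also accounts for logarithmic factors.

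We turn to the estimator. A *criterion* is an even convex function $\Phi:\mathbb R^n\to[0,\infty)$ with $\Phi(0)=0$. We attach to it a bias term and a variance term,

$$B(\Phi)=\sup_{f\in\mathcal F}\big\{\|f\|_W^2-\Phi(Af)\big\},\qquad V(\Phi)=E\Phi(\varepsilon). \tag{2.5}$$

To explain the names, consider a linear smoother $\hat m=TZ$, for instance a local linear smoother with any nonrandom variable bandwidth. For $\Phi(z)=2\|Tz\|_W^2$, the term $V(\Phi)$ is twice its integrated variance, and $B(\Phi)$ is at most twice its maximal integrated squared bias.

Given a criterion and $\eta>0$, let $\hat m_\Phi\in\mathcal F$ be a measurable solution of

$$\Phi(Z-A\hat m_\Phi)\le\inf_{g\in\mathcal F}\Phi(Z-Ag)+\eta. \tag{2.6}$$

One may take the first solution in a fixed sequence whose image under $A$ is dense in $A\mathcal F$. Finally, let $\mathcal C$ be the set of finite nonnegative combinations of the criteria

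$$\varphi_v(z)=\cosh\langle v,z\rangle-1,\qquad v\in\mathbb R^n .$$

Note that $V(\varphi_v)=\exp(|v|^2/2)-1$.

**THEOREM 2.** *Assume (2.1). For every criterion $\Phi$,*

$$\sup_{m\in\mathcal F}E\|\hat m_\Phi-m\|_W^2\le4\{B(\Phi)+V(\Phi)\}+2\eta. \tag{2.7}$$

*Moreover,*

$$\inf_{\Phi\in\mathcal C}\{B(\Phi)+V(\Phi)\}=\Gamma. \tag{2.8}$$

*For $\Phi\in\mathcal C$, the bound (2.7) remains valid, with the same right-hand side, if $\varepsilon$ is replaced by any 1-subgaussian vector.*

When $\kappa<\infty$, Theorems 1 and 2 say that balancing the two terms in (2.5) is optimal among all estimators, up to a factor $C\kappa^2$. They also show that independent normal errors are least favorable, up to this factor, among all 1-subgaussian errors, dependent or not.

EXAMPLE. We show how a variable bandwidth appears in (2.5) by recovering a known rate. Take $X_j=(j-\frac12)/n$, where $n\ge8$ is a power of 2, and let $\sigma_j=1$. Let $W$ be Lebesgue measure on $[0,1]$, and let $\mathcal F$ be (1.3) with $s=2$, $L=1$ and $p\ge1$. Choose a dyadic number $h\in(n^{-1/5}/2,n^{-1/5}]$.

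For a dyadic interval $Q$ with $2/n\le|Q|\le h$, let $P_Qz$ be the vector of fitted values from the linear regression of $z$ on the design points in $Q$. Approximating $f$ by a line gives

$$\int_Qf^2\le C\Big\{n^{-1}|P_QAf|^2+|Q|^3\Big(\int_Q|f''|\Big)^2\Big\}.$$

Start with the intervals of length $h$, and bisect as long as the second term in braces exceeds $1/n$. This is a variable bandwidth adapted to $f$. Since $\int|f''|\le1$, at most $2^{-3j/2}/h$ intervals of length $2^{-j}h$ are bisected, and none of length at most $n^{-1/3}$. Hence the criterion

$$\Phi(z)=\frac Cn\sum_Q\big\{|P_Qz|^2-4\log(h/|Q|)\big\}_+$$

has $B(\Phi)=O(1/(nh))$. Since $E(\chi_2^2-\lambda)_+=2e^{-\lambda/2}$, also $V(\Phi)=O(1/(nh))$. The resulting rate is $n^{-4/5}$.

## 3. Performance under unknown smoothness

Fan and Gijbels (1992) single out the ratio of the data-driven MISE to the ideal MISE as the main practical issue. We study a minimax version of this ratio.

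Let $\mathcal F_1\subset\dots\subset\mathcal F_K$ be unit balls, each satisfying (2.1) and having martingale constant at most $\kappa$. They may be Sobolev balls with increasing radius or decreasing smoothness. Write $R_k$, $\Gamma_k$ and $\omega_k$ for the corresponding quantities. Given target risks $0<r_1\le\dots\le r_K$, put

$$\Lambda=\max_{k\le K}\ \frac{\Gamma_k+\omega_k^2\big(\sqrt{\log(er_k/r_1)}\big)}{r_k}.$$

**THEOREM 3.** *Under these assumptions, in the model (1.2),*

$$c\,\kappa^{-2}\Lambda\le\inf_{\hat m}\ \max_{k\le K}\ \sup_{m\in\mathcal F_k}\frac{E\|\hat m-m\|_W^2}{r_k}\le C\Lambda .$$

*The upper bound is attained by a penalized version of (2.6), and it does not require $\kappa<\infty$.*

The constants do not depend on $K$. If $R_1>0$, we may take $r_k=R_k$. The price of not knowing the ball is then, up to factors depending on $\kappa$,

$$1+\max_{k\le K}\frac{\omega_k^2\big(\sqrt{\log(eR_k/R_1)}\big)}{R_k}.$$

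So adaptation is costly exactly when a single function, with a logarithmic signal-to-noise ratio, has a weighted squared norm much larger than the minimax risk. For a point mass $W$, this is the phenomenon studied by Lepskii (1990), Brown and Low (1996) and Cai and Low (2005). Theorem 3 shows that, for nested balls with bounded $\kappa$, it is the only obstruction under any design and any weight.

## 4. General norms

The bound $p^*-1$ is infinite at $p=1$ and $p=\infty$. The next result covers these cases with a logarithmic loss. It also shows that some condition on the norm is needed in Theorem 1.

**THEOREM 4.** (i) *In the model (1.2), every unit ball satisfying (2.1) has*

$$R/4\le\Gamma\le(20+3\log n)R .$$

(ii) *For every integer $J\ge2$ there are a finite set $\mathcal X$, a design, a weight and a norm for which $R\le8$ and $\Gamma\ge J$.*

The norm in (ii) is built on a tree. We do not know whether the logarithm in (i) is needed for the particular ball (1.3) with $p=1$.

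## 5. Further discussions

The proofs use only that $A$ is linear and that $\|\cdot\|_W$ is a Hilbert seminorm, both bounded on $\mathcal F$. The theorems therefore also cover the estimation of derivatives and linear inverse problems with finitely many observations. By Hoeffding's lemma, the upper bound for $\Phi\in\mathcal C$ applies to independent binary responses, with $\sigma_j=1/2$.

Some limitations should be kept in mind. The formula for $\Gamma$ is variational, and evaluating it in a given example still takes work. What is gained is that an upper bound needs only a deterministic inequality, a lower bound needs only a moment generating function, and both methods are sharp in order. We prove that a nearly optimal criterion exists, but we give no fast algorithm for finding it. Unlike the asymptotically optimal bandwidth behind (1.1), this criterion is allowed to depend on $W$. Finally, Theorem 3 gives the order of the risk ratio. It does not address convergence of that ratio to 1.

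## 6. Proofs

We begin with Theorem 2, which supplies the upper bound in Theorem 1. The following standard fact is used several times [Vershynin (2018), Proposition 2.5.2].

(S) There is an absolute constant $C_0\ge1$ such that every centered real variable $\xi$ satisfying $P(|\xi|\ge t)\le2\exp(1-t^2/\tau)$ for all $t>0$ is $C_0\tau$-subgaussian.

For $\rho\ge1$, let $\Gamma(\rho)$ be the supremum of $E\|F\|_W^2$ over symmetric random functions $F$ that take finitely many values in $\mathcal F$ and satisfy

$$E\varphi_v(AF)\le\rho V(\varphi_v)\quad\text{for all }v. \tag{6.1}$$

Multiplication by an independent random sign shows that $\Gamma(1)=\Gamma$.

**LEMMA 1.** *For $\rho\ge1$, we have $\inf_{\Phi\in\mathcal C}\{B(\Phi)+\rho V(\Phi)\}=\Gamma(\rho)$.*

PROOF. Denote the infimum by $\gamma$. If $F$ satisfies (6.1) and $\Phi\in\mathcal C$, then

$$E\|F\|_W^2\le B(\Phi)+E\Phi(AF)\le B(\Phi)+\rho V(\Phi).$$

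Thus $\Gamma(\rho)\le\gamma$.

For the converse, let $\mathcal K$ be the closure of $\{(Af,\|f\|_W^2):f\in\mathcal F\}$. It is a compact subset of $\mathbb R^{n+1}$. For a probability measure $\pi$ on $\mathcal K$, put

$$\mathcal L(\pi,\Phi)=\int\{y-\Phi(z)\}\,d\pi(z,y)+\rho V(\Phi).$$

This is affine in each argument and weakly continuous in $\pi$. Its maximum over $\pi$ is $B(\Phi)+\rho V(\Phi)$. The minimax theorem of Ky Fan (1953) therefore gives a measure $\pi^*$ with $\inf_{\Phi\in\mathcal C}\mathcal L(\pi^*,\Phi)=\gamma$. Since $\mathcal C$ is a cone and $\gamma$ is finite,

$$\int\varphi_v(z)\,d\pi^*\le\rho V(\varphi_v)\quad\text{for all }v,\qquad \int y\,d\pi^*=\gamma .$$

Let $(z,y)$ have law $\pi^*$, and fix $\eta>0$. A finite net of $\mathcal K$ yields a finitely valued $F'\in\mathcal F$ such that $AF'=z+\eta u$ with $|u|\le1$, and $\|F'\|_W^2\ge y-\eta$. Put $F=\pm F'/(1+\eta)$, with an independent sign. We have $\varphi_v(u)\le\cosh|v|-1\le V(\varphi_v)$, so convexity gives

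$$E\varphi_v(AF)\le\frac{E\varphi_v(z)+\eta V(\varphi_v)}{1+\eta}\le\rho V(\varphi_v).$$

Hence $\Gamma(\rho)\ge(\gamma-\eta)/(1+\eta)^2$. Now let $\eta\to0$. □

PROOF OF THEOREM 2. The function $f=(\hat m_\Phi-m)/2$ belongs to $\mathcal F$, and $2Af=\varepsilon-(Z-A\hat m_\Phi)$. Since $\Phi$ is even and convex, (2.6) gives

$$\Phi(Af)\le\tfrac12\Phi(\varepsilon)+\tfrac12\Phi(Z-A\hat m_\Phi)\le\Phi(\varepsilon)+\eta/2 .$$

Therefore $\|\hat m_\Phi-m\|_W^2\le4B(\Phi)+4\Phi(\varepsilon)+2\eta$, and (2.7) follows. If $\Phi\in\mathcal C$, its expectation at any 1-subgaussian vector is at most $V(\Phi)$. Equation (2.8) is Lemma 1 with $\rho=1$. □

The lower bound in Theorem 1 rests on three more lemmas. For a finite partition $\mathcal A$, we write $H(\mathcal A)$ for its entropy. The first lemma is in the spirit of the entropy-efficient decompositions of Eldan (2020).

**LEMMA 2.** *Let $U$ be a Hilbert space valued random vector on a finite probability space. Let $\mathcal A$ be a partition and let $\beta>0$. There is a refinement $\mathcal A'$ of $\mathcal A$ such that:*

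(a) $H(\mathcal A')-H(\mathcal A)\le\beta E|E(U|\mathcal A')-E(U|\mathcal A)|^2$;

(b) *conditionally on each cell of $\mathcal A'$, the vector $U-E(U|\mathcal A')$ is $C_0/\beta$-subgaussian.*

PROOF. Among the finitely many refinements of $\mathcal A$, choose one that maximizes

$$\beta E|E(U|\mathcal A')|^2-H(\mathcal A').$$

Comparison with $\mathcal A$ itself gives (a).

For (b), fix a cell $G$ of positive probability, a unit vector $u$ and $t>0$. Let $\pi$ be the conditional probability, given $G$, that $\langle u,U-E(U|G)\rangle\ge t$. Then $\pi<1$, and we may suppose that $\pi>0$. Split $G$ according to this event. The quantity $E|E(U|\mathcal A')|^2$ increases by at least $P(G)\pi t^2$. The entropy increases by

$$P(G)\{-\pi\log\pi-(1-\pi)\log(1-\pi)\}\le P(G)\,\pi\log(e/\pi).$$

Maximality gives $\beta t^2\le\log(e/\pi)$, that is, $\pi\le\exp(1-\beta t^2)$. Apply this to $u$ and $-u$, and use (S). □

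We write $I(\cdot\,;\cdot)$ for mutual information. The next lemma collects known inequalities. For part (b), compare Russo and Zou (2016).

**LEMMA 3.** *Let $U$ and $U'$ be bounded random vectors in a Euclidean space.*

(a) *If $E\exp\langle v,U\rangle\le\rho\exp(|v|^2/2)$ for all $v$, then $E|E(U|\mathcal A)|^2\le2H(\mathcal A)+2\log\rho$ for every finite partition $\mathcal A$.*

(b) *If $U$ is $\tau$-subgaussian, then $|E\langle U',U\rangle|^2\le2\tau\,I(U';U)\,E|U'|^2$.*

(c) *If $\varepsilon$ is standard normal and independent of $U$, then $I(U;U+\varepsilon)\le E|U|^2/2$.*

PROOF. For a cell $G$, put $v=E(U|G)$. Jensen's inequality gives $P(G)\exp(|v|^2)\le\rho\exp(|v|^2/2)$. Thus $|v|^2\le2\log\{\rho/P(G)\}$, and averaging over the cells gives (a).

Under the product of the marginal laws, $\exp\{t\langle U',U\rangle-t^2\tau|U'|^2/2\}$ has mean at most 1. The variational formula for relative entropy gives

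$$tE\langle U',U\rangle\le I(U';U)+t^2\tau E|U'|^2/2$$

for all real $t$. Optimizing over $t$ gives (b).

For (c), the mutual information is at most the mean relative entropy of the conditional law of $U+\varepsilon$ given $U$, taken with respect to the law of $\varepsilon$. □

**LEMMA 4.** *Every symmetric concealed $F$ satisfies $E\|F\|_W^4\le C\Gamma^2$.*

PROOF. We may assume that $\Gamma>0$. Let $G=\{\|F\|_W^2\ge t\}$ have probability $\pi>0$, and put $\lambda=\log(e/\pi)\ge1$. For a unit vector $u$,

$$P\big(|\langle u,AF\rangle|\ge x\,\big|\,G\big)\le\min\{1,2\pi^{-1}e^{-x^2/2}\}\le\exp\{1-x^2/(2\lambda)\},$$

because $\min(1,y)\le y^{1/\lambda}$. Given $G$, the function $F$ is still symmetric. By (S), the conditional law of $F/(2C_0\lambda)^{1/2}$ is that of a concealed function. Hence $t\le2C_0\lambda\Gamma$, or $\pi\le\exp\{1-t/(2C_0\Gamma)\}$. Integrate this tail bound. □

PROOF OF THEOREM 1. The upper bound follows from Theorem 2. For the lower bound, assume that $\Gamma>0$ and $\kappa<\infty$. Fix a symmetric concealed $F$, defined on a finite probability space, with $E\|F\|_W^2>\Gamma/2$.

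*Step 1: a martingale decomposition.* As an element of $L^2(W)$, the function $F$ is bounded and centered. It is therefore $C_0/\beta_0$-subgaussian for some $\beta_0>0$. Put $\beta_j=4^j\beta_0$, and let $\mathcal A_0$ be the trivial partition. Obtain $\mathcal A_j$ from $\mathcal A_{j-1}$ by Lemma 2, applied to $F\in L^2(W)$ with $\beta=\beta_j$. Write

$$M_j=E(F|\mathcal A_j),\qquad D_j=M_j-M_{j-1},\qquad w_j=E\|D_j\|_W^2,\qquad a_j=E|AD_j|^2 .$$

Then $M_0=0$ and $M_j\in\mathcal F$. The values of $F$ span a space of finite dimension, so Lemma 2(b) implies $E\|F-M_j\|_W^2\to0$. Fix $J$ such that

$$\gamma:=E\|M_J\|_W^2=\sum_{j=1}^Jw_j\ge\Gamma/2 .$$

By Lemma 2(b), the choice of $\beta_0$ and Jensen's inequality,

$$D_j\text{ is }4C_0/\beta_j\text{-subgaussian in }L^2(W)\text{, given any cell of }\mathcal A_{j-1}. \tag{6.2}$$

By orthogonality of the increments, Lemma 3(a) and Lemma 2(a),

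$$a_j\le E|AM_j|^2\le2H(\mathcal A_j)\le2\sum_{i\le j}\beta_iw_i .$$

Summing a geometric series, we obtain

$$\sum_{j=1}^Ja_j/\beta_j\le\tfrac83\gamma. \tag{6.3}$$

*Step 2: decoupling.* Let $\theta$ denote the sample point of the finite probability space. Given $\theta$, draw $\tilde D_1,\dots,\tilde D_J$ independently. Here $\tilde D_j$ has the conditional law of $D_j$ given the cell of $\mathcal A_{j-1}$ that contains $\theta$. Put $S=\sum_j\tilde D_j$. Given $\theta$, the summands are independent and centered, so $E\|S\|_W^2=\gamma$. We claim that

$$E\|S\|\le\kappa,\qquad E\|S\|_W^4\le C_1\Gamma^2. \tag{6.4}$$

This is an instance of the decoupling inequality of McConnell (1989). We include the short argument of Montgomery-Smith (1998).

Let $\mathcal B_j$ be the $\sigma$-field generated by $\mathcal A_j$ and $\tilde D_1,\dots,\tilde D_j$. The conditional law of $(\tilde D_1,\dots,\tilde D_j)$ given $\theta$ depends only on the cell of $\mathcal A_{j-1}$. Hence, given $\mathcal B_{j-1}$, the variables $D_j$ and $\tilde D_j$ are independent, identically distributed and centered. By exchangeability, $D_j-\tilde D_j$ remains centered if $D_j+\tilde D_j$ is also given. Thus

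$$\tfrac12(D_1+\tilde D_1),\ \tfrac12(D_1-\tilde D_1),\ \dots,\ \tfrac12(D_J+\tilde D_J),\ \tfrac12(D_J-\tilde D_J)$$

is a martingale difference sequence. Its sum is $M_J\in\mathcal F$, and its sum with alternating signs is $S$. So (2.3) gives the first bound in (6.4). Burkholder's inequality in $L^2(W)$ gives

$$E\|S\|_W^4\le81E\|M_J\|_W^4\le81E\|F\|_W^4,$$

and Lemma 4 gives the second.

*Step 3: the data reveal little of $S$.* Let $Z=\delta AS+\varepsilon$, where $\varepsilon$ is independent of everything else and $0<\delta\le1/(28\sqrt{C_0})$. Put $\hat D_j=E(\tilde D_j|Z,\theta)$.

We first work conditionally on $\theta$. Write $E_\theta$ and $I_\theta$ for conditional expectation and information, and put

$$w_j(\theta)=E_\theta\|\tilde D_j\|_W^2,\qquad a_j(\theta)=E_\theta|A\tilde D_j|^2 .$$

These variables have means $w_j$ and $a_j$.

Fix $j\le k$. Let $D_j'$ be drawn from the conditional law of $\tilde D_j$ given $(Z,\theta)$, conditionally independently of all other variables. Given $\theta$, the pair $(D'_j,Z)$ has the same law as $(\tilde D_j,Z)$, and $\tilde D_k\to Z\to D'_j$ is a Markov chain. Also, $Z$ is obtained from $\delta A\tilde D_j+\varepsilon$ by adding an independent vector. The data processing inequality and Lemma 3(c) therefore give

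$$I_\theta(D'_j;\tilde D_k)\le I_\theta(D'_j;Z)=I_\theta(\tilde D_j;Z)\le\delta^2a_j(\theta)/2 .$$

This bound involves the coarser index $j$, whereas the subgaussian constant of $\tilde D_k$ involves the finer index $k$. By (6.2) and Lemma 3(b),

$$|E_\theta\langle\hat D_j,\hat D_k\rangle_W|=|E_\theta\langle D'_j,\tilde D_k\rangle_W|\le2\delta\sqrt{C_0}\;2^{j-k}\Big\{\frac{a_j(\theta)\,w_j(\theta)}{\beta_j}\Big\}^{1/2}.$$

Sum over all pairs $(j,k)$ and average over $\theta$. The Cauchy–Schwarz inequality and (6.3) yield

$$E\|E(S|Z,\theta)\|_W^2\le8\delta\sqrt{C_0}\Big(\sum_j\frac{a_j}{\beta_j}\Big)^{1/2}\gamma^{1/2}\le14\delta\sqrt{C_0}\,\gamma\le\gamma/2 .$$

Consequently, every $L^2(W)$-valued function $U$ of $Z$ satisfies

$$E\|U-S\|_W^2\ge\gamma/2\ge\Gamma/4. \tag{6.5}$$

*Step 4: returning to the ball.* Put

$$b^2=64C_1\Gamma,\qquad \delta=\min\Big\{\frac1{28\sqrt{C_0}},\ \frac1{4096\,C_1\kappa}\Big\}.$$

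Let $\hat m$ be an estimator with maximal MISE $R'$ over $\mathcal F$. Let $U$ be the projection of $\hat m(Z)/\delta$ on the centered ball of radius $b$ in $L^2(W)$. We split $E\|U-S\|_W^2$ into three parts.

- If $\|S\|_W\le b$ and $\delta S\in\mathcal F$, projection does not increase the distance to $S$. This event contributes at most $R'/\delta^2$.
- If $\|S\|_W>b$, then $\|U-S\|_W\le2\|S\|_W$. By (6.4), the contribution is at most $4E\|S\|_W^4/b^2\le\Gamma/16$.
- On the remaining event, $\|U-S\|_W\le2b$ and $\|S\|>1/\delta$. By (6.4), the contribution is at most $4b^2\kappa\delta\le\Gamma/16$.

Comparison with (6.5) gives $R'\ge\delta^2\Gamma/8\ge c\kappa^{-2}\Gamma$. □

For Theorem 3 we need criteria with a very small variance term. We shall use the inequality $\omega(at)\le a\,\omega(t)$ for $a\ge1$, which follows from (2.4) by scaling.

**LEMMA 5.** *For $\lambda\ge1$, we have $\Gamma(e^{2\lambda})\le4C_0\Gamma+9\,\omega^2(\sqrt\lambda)$.*

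PROOF. Let $F$ be as in (6.1) with $\rho=e^{2\lambda}$. By symmetry, $E\exp\langle v,AF\rangle\le\rho\exp(|v|^2/2)$. Apply Lemma 2 to $U=AF$, the trivial partition and $\beta=1/4$. Call the resulting partition $\mathcal A$, and put $M=E(F|\mathcal A)$. Lemmas 3(a) and 2(a) give

$$E|AM|^2\le4\lambda+2H(\mathcal A)\le4\lambda+\tfrac12E|AM|^2 .$$

Thus $E|AM|^2\le8\lambda$. Since $M\in\mathcal F$,

$$E\|M\|_W^2\le\omega^2(\sqrt\lambda)\,E(1+|AM|^2/\lambda)\le9\,\omega^2(\sqrt\lambda).$$

By Lemma 2(b), the vector $A(F-M)$ is $4C_0$-subgaussian. Also $(F-M)/2\in\mathcal F$. Hence $(F-M)/(2\sqrt{C_0})$ is concealed, and $E\|F-M\|_W^2\le4C_0\Gamma$. Finally, $E\|F\|_W^2=E\|M\|_W^2+E\|F-M\|_W^2$. □

PROOF OF THEOREM 3. For the lower bound, suppose that $\hat m$ has MISE at most $ar_k$ on $\mathcal F_k$ for every $k$. Theorem 1 gives $\Gamma_k\le C\kappa^2ar_k$.

The second term of $\Lambda$ is handled by a change of measure, as in Brown and Low (1996). Let $f\in\mathcal F_k$ satisfy $|Af|^2\le\log(er_k/r_1)$. Under $m=0$, the likelihood ratio of $f$ has second moment $\exp(|Af|^2)$. Since $0\in\mathcal F_1$,

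$$\begin{aligned}\|f\|_W&\le E_f\|\hat m-f\|_W+E_f\|\hat m\|_W\\&\le\sqrt{ar_k}+e^{|Af|^2/2}\sqrt{ar_1}\le(1+\sqrt e)\sqrt{ar_k}.\end{aligned} \tag{6.6}$$

Hence $\Lambda\le(C\kappa^2+8)a$.

For the upper bound we may assume that $\Lambda>0$, since otherwise all members of $\mathcal F_K$ vanish in $L^2(W)$. Put $t_i=2^ir_1$ and $\lambda_i=\log(e2^i)$, where $i$ runs from 0 to the first index with $t_i\ge r_K$. Let $k(i)$ be the largest $k$ with $r_k\le t_i$. The function $\log(ex)/x$ decreases on $[1,\infty)$. Together with the scaling property of $\omega_k$, this gives

$$\Gamma_{k(i)}+\omega^2_{k(i)}(\sqrt{\lambda_i})\le\frac{\lambda_i}{\log(er_{k(i)}/r_1)}\,\Lambda r_{k(i)}\le\Lambda t_i .$$

Put $C_2=4C_0+10$. By Lemmas 1 and 5, there are $\Phi_i\in\mathcal C$ such that

$$\|f\|_W^2\le C_2\Lambda t_i+\Phi_i(Af)\quad\text{for }f\in\mathcal F_{k(i)},\qquad V(\Phi_i)\le C_2\Lambda t_ie^{-2\lambda_i}.$$

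Let $\Phi=\sum_i\Phi_i$. Then $V(\Phi)\le C_2\Lambda r_1$. For $g\in\mathcal F_K$, define

$$\operatorname{pen}(g)=2C_2\Lambda\min\{t_i:\ g\in\mathcal F_{k(i)}\}.$$

Let $\hat m$ minimize $\Phi(Z-Ag)+\operatorname{pen}(g)$ over $\mathcal F_K$ to within $\eta=\Lambda r_1$. A measurable choice is made as in (2.6), with a dense sequence for each ball.

Put $f=(\hat m-m)/2$. Since the balls are nested, $f$ belongs to the larger of the two balls that define $\operatorname{pen}(m)$ and $\operatorname{pen}(\hat m)$. Therefore

$$\begin{aligned}\|f\|_W^2&\le\tfrac12\{\operatorname{pen}(m)+\Phi(\varepsilon)\}+\tfrac12\{\operatorname{pen}(\hat m)+\Phi(Z-A\hat m)\}\\&\le\operatorname{pen}(m)+\Phi(\varepsilon)+\eta/2 .\end{aligned}$$

If $m\in\mathcal F_k$, then $\operatorname{pen}(m)\le4C_2\Lambda r_k$. Taking expectations gives $E\|\hat m-m\|_W^2\le(20C_2+2)\Lambda r_k$. □

PROOF OF THEOREM 4(i). The first inequality follows from Theorem 2. For the second, let $F_0$ be concealed, and define recursively

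$$F_{i+1}=E\big(F_i\,\big|\,\tfrac12AF_i+\varepsilon^{(i)}\big),$$

with independent standard normal vectors $\varepsilon^{(i)}$. Each $F_i$ lies in the convex hull of the values of $F_0$. By Jensen's inequality, each $AF_i$ is 1-subgaussian. The Bayes risk for the prior given by $F_i/2$ is at most $R$, so

$$E\|F_i\|_W^2-E\|F_{i+1}\|_W^2\le4R .$$

Since $E|AF_{i+1}|^2=E\langle AF_{i+1},AF_i\rangle$, parts (b) and (c) of Lemma 3 give

$$E|AF_{i+1}|^2\le2I(AF_{i+1};AF_i)\le\tfrac14E|AF_i|^2 .$$

We have $E|AF_0|^2\le n$. Hence $E|AF_k|^2\le1$ for $k=\lceil\log_4n\rceil$, and

$$E\|F_k\|_W^2\le\omega^2(1)\,E(1+|AF_k|^2)\le2\omega^2(1).$$

Inequality (6.6), applied to a single ball, shows that $\omega^2(1)\le8R$. Altogether, $E\|F_0\|_W^2\le(4k+16)R\le(20+3\log n)R$. □

PROOF OF THEOREM 4(ii). We construct a rooted tree of depth $J$. A vertex $u$ at depth $j<J$ owns a block of $N_j$ points. Each point is observed once, with error variance 1, and has $W$-mass $1/N_j$. The vertex has one child $u'$ for each sign pattern $\xi_{u'}\in\{-1,1\}^{N_j}$ on its block. The set $\mathcal X$ is the disjoint union of the blocks. The numbers $N_j\ge J^2$ are chosen below.

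For a leaf $\ell$, let $f_\ell$ equal $\xi_{u'}$ on the block of $u$, for each edge $(u,u')$ on the path to $\ell$. Let it vanish on all other blocks. Take $\mathcal F$ to be the absolutely convex hull of the $f_\ell$. This is the unit ball of a norm on their span.

Let $\ell$ be a uniformly distributed leaf. Given its path down to depth $j$, the values of $f_\ell$ at that depth are independent signs on one block and zero elsewhere. Successive conditioning shows that $f_\ell$ is concealed. Since $\|f_\ell\|_W^2=J$, we have $\Gamma\ge J$.

Now let $m=\sum_\ell c_\ell f_\ell$ with $\sum_\ell|c_\ell|\le1$. Let $a_u$ be the sum of $|c_\ell|$ over the leaves in the subtree of $u$. For a nonleaf $u$, write $m_u$ and $Y_u$ for the restrictions of $m$ and $Y$ to its block. Then $\|m_u\|_W\le a_u$, and the sum of $a_u$ over all nonleaves is at most $J$.

At depth $j$, the statistic $T_u=\|Y_u\|_W^2-1$ has mean $\|m_u\|_W^2$ and variance at most $6/N_j$. The number of vertices at depth $j$ depends only on $N_0,\dots,N_{j-1}$. By Chebyshev's inequality, we can therefore choose $N_0,N_1,\dots$ in turn so that, for every $m\in\mathcal F$, the event

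$$G=\big\{\,|T_u-\|m_u\|_W^2|\le J^{-2}\text{ for all nonleaves }u\,\big\}$$

has probability at least $1-1/J$.

Let $\mathcal T$ consist of the nonleaves with $T_u\ge2J^{-2}$, together with their ancestors. Estimate $m_u$ by projecting $Y_u$ on the span of the patterns $\xi_{u'}$ of those children of $u$ that belong to $\mathcal T$. Then project the whole estimate on $\mathcal F$ in $L^2(W)$. The last step does not increase the loss, and it bounds the loss by $4J$. So the complement of $G$ contributes at most 4 to the MISE.

On $G$, the loss before the last step has three parts.

- For a nonleaf $u\notin\mathcal T$, the estimate is zero and $\|m_u\|_W\le2/J$. These blocks contribute at most $(2/J)\sum_ua_u\le2$.
- For $u\in\mathcal T$, the distance from $m_u$ to the chosen span is at most the sum $b_u$ of $a_{u'}$ over the children $u'\notin\mathcal T$. Since $\mathcal T$ contains the ancestors of its members, all these children have disjoint subtrees. Hence $\sum_ub_u\le1$, and so $\sum_ub_u^2\le1$.
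- Every member of $\mathcal T$ belongs to the nonrandom set of nonleaves with $a_u\ge1/J$, which has at most $J^2$ elements. The projected noise is no larger than the projection of $\varepsilon$ on the span of the patterns of these vertices. The expected squared $W$-norm of that projection is at most $J^2/\min_jN_j\le1$.

Adding the four contributions gives $R\le8$. □
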